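# Optimal Adaptive Tuning Curves: The Minimum $L_p$ Loss of a Poisson Neuron to Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Stocker and Lee showed that the best fixed sigmoidal tuning curve of a Poisson neuron has $L_p$ loss of order $T^{-p/2}$ at coding time $T$. We study how far this can be improved when the curve may depend on the neuron's own earlier spikes and the decoder reads spike times. For every $p>0$ and every log-concave prior $\pi$, all such codes, monotone or not, have loss at least $c\,(\int\pi^{1/(p+1)})^{p+1}e^{-\mathcal E_pT}$, with an explicit exponent $\mathcal E_p$ and no polynomial factor in $T$. A single moving threshold attains this bound up to a constant factor. We prove this for all $p>0$ when the minimum firing rate is zero, and for $0<p\le1$ when it is positive. The lower bound also holds asymptotically for arbitrary prior densities. With zero minimum rate, so does the upper bound for densities of bounded support.

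## 1 Introduction

Efficient coding theory derives a neuron's tuning from the stimulus prior, the noise and a loss function. Wang, Stocker and Lee [1] considered a Poisson neuron with a fixed increasing tuning curve taking values in $[h_{\min},h_{\max}]$. At long coding times $T$, their optimal curve has $L_p$ loss

$$K(p)\,(4T)^{-p/2}\big(\sqrt{h_{\max}}-\sqrt{h_{\min}}\big)^{-p}\,\|\pi\|,\qquad \|\pi\|:=\Big(\int\pi^{1/(p+1)}\Big)^{p+1},\tag{1}$$

where $K(p)$ is a Gaussian moment. The family of optimal curves joins *discrimax* ($p=2$) to *infomax* ($p\to0$) [2]. Fixed curves at short coding times were studied in [3, 4].

A neuron's excitability can also depend on its recent spikes. It is then a Poisson channel with feedback. Feedback does not increase the capacity of this channel [5, 6]. The error exponent for discrete messages is known without feedback [7], and with feedback when $h_{\min}=0$ [8]. For $L_p$ loss the closest work is that of Burnashev and Kutoyants [9], who found the best exponent for $p\ge(1+\sqrt5)/2$ with time-varying rates and no feedback. For binary symmetric noise, moving thresholds are known to give exponentially small error [10, 11, 12]. These results concern exponential rates. We know of none that determines the minimum $L_p$ loss up to a constant factor.

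Here we determine it when $h_{\min}=0$ or $p\le1$. For log-concave priors, it lies between two constant multiples of $\|\pi\|e^{-\mathcal E_pT}$ at every $T$. The main step is a lower bound, valid for all $p$ and $h_{\min}$, which removes the polynomial factor lost by Rényi entropy arguments such as [13].

Several ingredients come from earlier work. The exponent $\mathcal E_p$ is Gallager's function for the Poisson channel [7], and our change of measure is the one behind sphere-packing bounds. The code is a form of posterior matching [10, 14] applied to a power of the posterior, an idea due to Zigangirov [15]. Such codes are analyzed backwards in time in [14].

## 2 Model and Methods

### 2.1 Adaptive Encoding and Decoding

A scalar stimulus $S$ has density $\pi$ and stays fixed during $[0,T]$. An *adaptive code* specifies a tuning curve $h_t(s)\in[h_{\min},h_{\max}]$ that is a measurable function of $s$, $t$ and the spikes before $t$. Here $0\le h_{\min}<h_{\max}$. Given $S=s$, the neuron fires with conditional intensity $h_t(s)$. A decoder maps the spike train to an estimate $\hat s$, and the loss is $\mathbf E|\hat s-S|^p$.

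The code is *sigmoidal* if each $h_t$ is nondecreasing in $s$. Let $\mathcal L_T$ be the infimum of the loss over all adaptive codes and decoders, and let $\mathcal L_T^\uparrow\ge\mathcal L_T$ be the infimum over sigmoidal codes. When the curve never changes, the spike count is a sufficient statistic and we recover the model of [1].

### 2.2 The Exponent and a Formula for the Loss

Put $a=h_{\max}^{1/(p+1)}$ and $b=h_{\min}^{1/(p+1)}$, and define

$$\mathcal E_p=\max_{0\le q\le1}\Big[qh_{\max}+(1-q)h_{\min}-\big(qa+(1-q)b\big)^{p+1}\Big].\tag{2}$$

The function $\psi(z)=z^{p+1}-1-(p+1)(z-1)$ is strictly convex, with minimum $\psi(1)=0$. In the construction and the proofs we choose the unit of time so that $h_{\max}-h_{\min}=(p+1)(a-b)$. Then $\psi(a)=\psi(b)$, and the bracket in (2) equals $\psi(a)-\psi(qa+(1-q)b)$. Hence

$$b<1<a,\qquad \mathcal E_p=\psi(a)=\psi(b),\qquad \psi\le\mathcal E_p\text{ on }[b,a].$$

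Let $w_0$ be the probability density proportional to $\pi^{1/(p+1)}$, and let $z_t=h_t^{1/(p+1)}$. Under the *tilted law* $\tilde{\mathbf P}$, the stimulus has density $w_0$ and the neuron fires with intensity $z_t(S)$. Relative to a unit-rate Poisson process, the tilted likelihood of spikes at times $t_i$ is

$$\ell_t(s)=\prod_{t_i\le t}z_{t_i}(s)\,\exp\Big(-\int_0^t(z_u(s)-1)\,du\Big).$$

For an estimate $\hat s_t$ based on the spikes up to time $t$, set

$$V_t(s)=w_0(s)\ell_t(s)\exp\Big(\frac1p\int_0^t\big(\mathcal E_p-\psi(z_u(s))\big)du\Big),\qquad X_t=V_t(S)\,|\hat s_t-S|.$$

Note that $V_t\ge w_0\ell_t$. The true likelihood is $\ell_t^{\,p+1}\exp(-\int_0^t\psi(z_u)du)$, and $\pi=\|\pi\|w_0^{p+1}$. Therefore every code satisfies

$$\mathbf E|\hat s_t-S|^p=\|\pi\|\,e^{-\mathcal E_pt}\,\tilde{\mathbf E}[X_t^p].\tag{3}$$

It remains to bound $\tilde{\mathbf E}[X_T^p]$ above and below by constants.

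We will use one property of log-concave priors. Let $x_0(s)=\int_{-\infty}^sw_0$ and define $I$ by $I(x_0(s))=w_0(s)$. Its derivative is $(\log w_0)'(s)$, so $I$ is concave and nonnegative on $(0,1)$. Consequently

$$\frac{I(x)}{I(x')}\le\frac{x}{x'}\quad(x'<x),\qquad \frac{I(x)}{I(x')}\le\frac{1-x}{1-x'}\quad(x'>x).\tag{4}$$

## 3 A Lower Bound for All Adaptive Codes

**Theorem 1.** *Let $p>0$ and $0\le h_{\min}<h_{\max}$. There is $c>0$, depending only on $p$ and $h_{\min}/h_{\max}$, such that:*

(a) *For every log-concave $\pi$ and every $T\ge0$, $\ \mathcal L_T\ge c\,\|\pi\|\,e^{-\mathcal E_pT}$.*

(b) *For every density $\pi$, $\ \liminf_{T\to\infty}e^{\mathcal E_pT}\mathcal L_T\ge c\,\|\pi\|$.*

The proof is in Appendix A. No inequality about the final posterior alone can give this result. Suppose the tilted posterior $w$ is proportional to $1/|s-\hat s|$ across $n$ dyadic scales. Then $\int w^{p+1}|s-\hat s|^p$ is of order $n^{-p}$, and a priori $n$ could be of order $T$.

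We exclude this by looking back from the deadline. A neuron may stay silent for the last $r$ units of time, so a code that is good at time $T$ was already moderately good at time $T-r$. Comparing two posterior samples at two such times shows that the number of scales is at most proportional to the time remaining.

## 4 An Optimal Moving Threshold

Put $\kappa=a-1$ and $\beta=1-b$, and let

$$\varphi(x)=\min\{\beta x,\ \kappa(1-x)\},\qquad x^*=\frac{\kappa}{\kappa+\beta}.$$

Starting from $x_0(s)$, let $x_t(s)$ solve $\dot x=\varphi(x)$ between spikes, and jump from $x$ to $x-\varphi(x)$ at each spike. The *threshold code* is

$$h_t(s)=\begin{cases}h_{\max},&x_{t-}(s)>x^*,\\ h_{\min},&\text{otherwise.}\end{cases}\tag{5}$$

Both updates are continuous nondecreasing maps of $[0,1]$ onto itself, so the code is sigmoidal. Its threshold $\theta_t$, defined by $x_t(\theta_t)=x^*$, rises at each spike and falls between spikes.

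On either side of $x^*$ we have $\varphi'=1-z$, where $z\in\{b,a\}$ is the tilted rate on that side. Differentiating the updates gives

$$\partial_sx_t=w_0\ell_t=V_t,\qquad \int V_t\,ds=1.\tag{6}$$

Thus under $\tilde{\mathbf P}$ the spikes form a unit-rate Poisson process, and $x_T(S)$ is uniform and independent of them.

The true posterior is proportional to $V_t^{p+1}$. So the threshold sits at a fixed quantile of the normalized $1/(p+1)$-th power of the posterior. This is the power law of [1], applied anew at every instant.

If $h_{\min}>0$, we decode with $\hat s=\theta_T$. If $h_{\min}=0$, we use the threshold just before the last spike, or $\theta_T$ if there was no spike.

**Theorem 2.** *Suppose that $h_{\min}=0$ and $p>0$, or that $h_{\min}>0$ and $0<p\le1$.*

(a) *For every log-concave $\pi$ and every $T\ge0$, the threshold code has loss at most $C\,\|\pi\|\,e^{-\mathcal E_pT}$, where $C$ depends only on $p$ and $h_{\min}/h_{\max}$. If $h_{\min}=0$ and $\pi$ is uniform, one can take $C=1$.*

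(b) *If $h_{\min}=0$, then every density $\pi$ of bounded support satisfies $\limsup_{T\to\infty}e^{\mathcal E_pT}\mathcal L^\uparrow_T\le\|\pi\|$.*

The proof is in Appendices B and C.

## 5 The Minimum Loss: From Discrimax to Infomax

If $h_{\min}=0$ or $p\le1$, the two theorems give, for all log-concave priors and all $T\ge0$,

$$c\,\|\pi\|\,e^{-\mathcal E_pT}\ \le\ \mathcal L_T\ \le\ \mathcal L_T^\uparrow\ \le\ C\,\|\pi\|\,e^{-\mathcal E_pT}.\tag{7}$$

The threshold code does not depend on $T$, and it matches any other code after a bounded amount of extra time.

The loss of a given code is linear in $\pi$. So (7) extends, with constants depending on $\pi$, to every density that is bounded below on some interval and bounded above by a multiple of a Laplace density.

We now return to physical time units for three special cases.

**Discrimax.** If $h_{\min}=0$, then $\mathcal E_p=p(p+1)^{-1-1/p}h_{\max}$, and in particular $\mathcal E_2=2h_{\max}/(3\sqrt3)$. For a uniform prior on $[0,1]$ and $h_{\max}T=30$, formula (1) predicts a squared loss of $1/120$. The threshold code has squared loss below $10^{-5}$.

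**Absolute error.** For any $h_{\min}$, we have $\mathcal E_1=\frac14(\sqrt{h_{\max}}-\sqrt{h_{\min}})^2$. The dynamic range that appears in the prefactor of (1) now appears in the exponent.

**Infomax.** The $L_p$ norm of the optimal error decays at rate $\mathcal E_p/p$. Write $\bar h=qh_{\max}+(1-q)h_{\min}$. Expanding (2) gives

$$\lim_{p\to0}\mathcal E_p/p=\max_q\big[qh_{\max}\log h_{\max}+(1-q)h_{\min}\log h_{\min}-\bar h\log\bar h\big].$$

This is the channel capacity [5, 6]. The link between infomax and $p\to0$ found in [1] therefore persists for adaptive neurons.

## 6 Discussion

Spike history changes the $L_p$ loss from polynomial to exponential in the coding time. Within the range of (7), monotone tuning costs at most a constant factor, and the prior enters through the same functional $\|\pi\|$ as in (1).

We have not found the best constants in (7). When $h_{\min}>0$ and $p>1$, we prove only the lower bound and do not claim that it is attained. The code also requires a sharp threshold, a static stimulus and precise spike times. It should be read as a limit on what adaptation can achieve, since real neurons meet these requirements only approximately.

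## A Proof of Theorem 1

In the appendices, constants depend only on $p$ and $h_{\min}/h_{\max}$, and $c,C$ may change from line to line.

**Claim.** *There are $c>0$ and $T_0\ge2$ such that $\tilde{\mathbf E}[X_T^p]\ge c$ whenever $T\ge T_0$ and $\log w_0$ varies by at most $T$ on $\{w_0>0\}$.*

The Claim implies the theorem. Identity (3) does not require $\pi$ to have mass one, and restricting $\pi$ to a set can only lower the loss.

For (b), restrict $\pi$ to $\{1/n\le\pi\le n\}$, let $T\to\infty$, and then let $n\to\infty$. For (a), restrict it to $\{1/4\le x_0(s)\le3/4\}$. This multiplies $\|\pi\|$ by $2^{-p-1}$, and by (4) the density $w_0$ varies there by a factor of at most 3. Times $T<T_0$ are covered because $\mathcal L_T$ is nonincreasing.

To prove the Claim, put $\varepsilon=\tilde{\mathbf E}[X_T^p]$ and $\mu=(h_{\max}+1)/p$. We may assume $\varepsilon\le1$.

**Step 1: earlier estimates.** Let $\hat s_t$ be the output the decoder would give if no spike occurred in $(t,T]$. Given the stimulus and the past, this silence has probability at least $e^{-h_{\max}(T-t)}$. So the loss of $\hat s_t$ is at most $e^{h_{\max}(T-t)}$ times the loss of $\hat s$. By (3) and Markov's inequality,

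$$\tilde{\mathbf E}[X_t^p]\le\varepsilon e^{h_{\max}(T-t)},\qquad \tilde{\mathbf P}\big[X_t>e^{\mu(T-t)}\big]\le e^{-(T-t)}.\tag{8}$$

**Step 2: growth of $V_t(S)$.** Under $\tilde{\mathbf P}$, given $S$, the process $V_t(S)^\lambda$ has relative drift

$$z^{1+\lambda}-z+\lambda\Big(1-z+\frac{\mathcal E_p-\psi(z)}p\Big),\qquad z=z_t(S).$$

For $\lambda=p$ this equals $\mathcal E_p\le h_{\max}$. For $\lambda=-1/2$ it equals

$$-\tfrac12(\sqrt z-1)^2-\frac{\mathcal E_p-\psi(z)}{2p}.$$

This is continuous and negative on $[b,a]$, so it is at most $-2\delta$ for some $\delta\in(0,1]$. Markov's inequality gives

$$\tilde{\mathbf P}\Big[\frac{V_{t+u}(S)}{V_t(S)}\notin[e^{\delta u},e^{\mu u}]\ \Big|\ S\Big]\le2e^{-\delta u}.\tag{9}$$

**Step 3: small values of $X_t$ need many scales.** The tilted posterior is $w_0\ell_t/Z_t\le V_t/Z_t$, where $Z_t=\int w_0\ell_t$. Since $Z_t$ is the density of the tilted spike train relative to the unit-rate process, $\tilde{\mathbf E}[1/Z_t]\le1$.

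The set where $e^j\le V_t(s)\le e^{j+1}$ and $V_t(s)|\hat s_t-s|\le\eta$ has length at most $2\eta e^{-j}$. Its posterior mass is therefore at most $2e\eta/Z_t$. Let $\mathcal J$ be a random interval of length $n$ that is conditionally independent of $S$ given the spikes up to $t$. Covering it by unit intervals gives

$$\tilde{\mathbf P}\big[X_t\le\eta,\ \log V_t(S)\in\mathcal J\big]\le2e(n+1)\eta.\tag{10}$$

**Step 4: few scales remain near the deadline.** Let $K=\max\{2,4\mu/\delta\}$, and write $T=\tau K^m$ with $\tau\in[T_0,KT_0)$ and $m$ an integer. For $0\le k\le m$, define

$$r_k=\tau K^k,\qquad \eta_k=3e^{-\delta r_k/4},\qquad f_k=\tilde{\mathbf P}[X_{T-r_k}\le\eta_k].$$

By (10) and the hypothesis on $w_0=V_0$, we have $f_m\le2e(r_m+1)\eta_m$.

Fix $k<m$, and abbreviate $r=r_{k+1}$, $t=T-r$ and $t'=T-r_k$. Then $t'-t\ge r/2\ge r_k$. Call $S$ *good* if

$$\eta_{k+1}<X_t\le e^{\mu r},\qquad X_{t'}\le e^{\delta r/4},\qquad e^{\delta r/2}\le \frac{V_{t'}(S)}{V_t(S)}\le e^{\mu r}.$$

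By (8) and (9), this fails with probability at most $f_{k+1}+4e^{-\delta r_k}$. A good $S$ satisfies $|S-\hat s_{t'}|\le e^{-\delta r/4}/V_t(S)$.

Let $S'$ be a second sample from the tilted posterior at time $t'$, conditionally independent of $S$. It has the same joint law with the spikes up to $t'$, so it is good with the same probability.

Suppose both samples are good and $V_t(S')\ge e^{(\mu+1)r}V_t(S)$. Then

$$|S-\hat s_t|\le|S-\hat s_{t'}|+|\hat s_{t'}-S'|+|S'-\hat s_t|\le\frac{3e^{-\delta r/4}}{V_t(S)},$$

which contradicts $X_t>\eta_{k+1}$. By symmetry, two good samples satisfy $|\log V_t(S)-\log V_t(S')|\le(\mu+1)r$. Hence

$$|\log V_{t'}(S)-\log V_{t'}(S')|\le(2\mu+1)Kr_k.$$

Apply (10) at time $t'$, with $\mathcal J$ centered at $\log V_{t'}(S')$. We obtain

$$f_k\le2f_{k+1}+Cr_ke^{-\delta r_k/4}.$$

Iterating, $f_0\le C\sum_{k\ge0}2^k\tau K^ke^{-\delta\tau K^k/4}$. This is at most $1/2$ if $T_0$ is large enough. Finally, (8) gives $\varepsilon e^{h_{\max}\tau}\ge\eta_0^p/2$. Since $\tau<KT_0$, the Claim follows. $\square$

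## B Proof of Theorem 2 When $h_{\min}=0$

Write $\zeta=x_0(S)$ and $\hat\zeta=x_0(\hat s)$, and regard $\ell_T$ as a function of $x_0(s)$. By (6) it integrates to one over $(0,1)$.

A spike rules out every stimulus below the current threshold, so the thresholds at successive spikes increase. If there was a spike, then $\zeta>\hat\zeta$ almost surely.

Above $\hat\zeta$, every spike multiplies $\ell_T$ by the same factor $a$, and the exponential factor is nonincreasing. So $\ell_T$ is nonincreasing there, which gives $\ell_T(\zeta)(\zeta-\hat\zeta)\le1$. If there was no spike, then $\hat\zeta=x^*e^{-T}$ and $\ell_T=e^T$ below $\hat\zeta$. In all cases,

$$\ell_T(\zeta)\,|\zeta-\hat\zeta|\le1.\tag{11}$$

**(a)** We have $X_T=\ell_T(\zeta)\,\big|\int_{\hat\zeta}^{\zeta}I(\zeta)/I(x)\,dx\big|$. For a uniform prior, (11) gives $X_T\le1$.

For a log-concave prior and $\zeta>\hat\zeta$, (4) bounds the integral by

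$$\zeta\log(\zeta/\hat\zeta)\le(\zeta-\hat\zeta)\big(1+\log(1/\hat\zeta)\big).$$

If $\zeta<\hat\zeta$, there was no spike, and (4) bounds it by $(\hat\zeta-\zeta)/(1-x^*)$.

Moreover $\hat\zeta\ge x^*e^{-\min(t_1,T)}$, where $t_1$ is the first spike time. Thus $X_T\le C+\min(t_1,T)$. Under $\tilde{\mathbf P}$, $t_1$ is a standard exponential variable, so (3) proves (a).

**(b)** Run the code from any continuous positive density $w_0$ on a compact interval containing the support of $\pi$. The likelihood identity behind (3) gives

$$e^{\mathcal E_pT}\,\mathbf E\big[|\hat s-s|^p\mid S=s\big]=\tilde{\mathbf E}\big[(\ell_T|\hat s-s|)^p\mid S=s\big].$$

By (11), $\ell_T|\hat s-s|\le1/w_0(\bar s)$ for some $\bar s$ between $s$ and $\hat s$. By (9), $\ell_T\to\infty$ in probability, so $\bar s\to s$. Bounded convergence gives $\limsup e^{\mathcal E_pT}\mathcal L_T^\uparrow\le\int\pi w_0^{-p}$.

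Now take $w_0$ proportional to continuous functions $g_n\ge\epsilon$ that converge to $\pi^{1/(p+1)}+\epsilon$ in $L^1$ and almost everywhere. Letting $n\to\infty$ and then $\epsilon\to0$ brings the bound down to $\|\pi\|$. $\square$

## C Proof of Theorem 2 When $h_{\min}>0$ and $p\le1$

Spontaneous spikes can make the posterior multimodal, so (11) is no longer available. We follow the stimulus and the final threshold backwards in time, in a coordinate where their distance never increases. All expectations in this appendix are under $\tilde{\mathbf P}$.

We first show that

$$1\le\kappa/\beta\le\min\{2-p,\ e-1\}.\tag{12}$$

The function $\chi(z)=\psi(z)/(z-1)^2$ is nonincreasing because $\psi''$ is. Hence $\kappa^2/\beta^2=\chi(b)/\chi(a)\ge1$.

Let $a_0=(1+p)^{1/p}$. Since $\psi(a_0)=\psi(0)\ge\psi(b)$, we have $a\le a_0$. Therefore $\kappa^2/\beta^2\le\chi(0)/\chi(a_0)=(a_0-1)^2$. Finally, $\log a_0=\int_0^1(1+pt)^{-1}dt$ is convex in $p$, so $a_0\le e(1-p)+2p$. This proves (12).

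### C.1 The Reversed Process

Use the coordinate $y=\int_{x^*}^xdx'/\varphi(x')$, and regard $\varphi$ as a function of $y$. It is proportional to $e^{\beta y}$ for $y\le0$ and to $e^{-\kappa y}$ for $y\ge0$. Between spikes, $y$ increases at unit speed. Put

$$J_a=\frac{\log a}{\kappa}<1<J_b=\frac{-\log b}{\beta},\qquad A=1+\kappa\xi,\quad B=1-\beta\xi\quad(0<\xi<1).$$

Undoing a spike is the map

$$g(y)=\begin{cases}y+J_b,&y\le-J_b,\\ J_a-\kappa^{-1}\log A,&y=\beta^{-1}\log B\in(-J_b,0),\\ y+J_a,&y\ge0.\end{cases}$$

On the middle interval $g'=1/\rho$, where $\rho=A/B\in(1,a/b)$. So $g$ is increasing and 1-Lipschitz, and $J_a\le g(y)-y\le J_b$.

Let $Y_r$ and $Y'_r$ be the $y$-coordinates of $x_{T-r}(S)$ and $x_{T-r}(\theta_T)$. Both decrease at unit speed, and both are mapped by $g$ at the points of a unit-rate Poisson process $N_r$, which we extend to all $r\ge0$. We have $Y'_0=0$, while $Y_0$ has density $\varphi$ and is independent of $N$. The distance $D_r=|Y'_r-Y_r|$ is nonincreasing.

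The sign of $Y'-Y$ never changes, and we treat the signs $+$ and $-$ separately. A *crossing* is a jump of $Y$ from $(-J_b,0)$. Let $P_r$ be the product of the factors $\rho$ over the crossings up to time $r$.

By (6), $V_T(S)=\varphi(Y_0)P_T\,dY_T/dS$. In the initial coordinate, $ds/dy=\varphi/I$. Now $\varphi/(1-x)$ is comparable to $\min(1,e^{\beta y})$, and $\varphi/x$ is comparable to $\min(1,e^{-\kappa y})$. By (4), $ds/dy$ therefore grows by a factor of at most $Ce^{\omega_\pm D}$ over a distance $D$ in direction $\pm$, where $\omega_+=\beta$ and $\omega_-=\kappa$. Hence

$$X_T\le C\,\varphi(Y_0)\,P_T\,D_T\,e^{\omega_\pm D_T}.\tag{13}$$

Let $R_1<R_2<\dots$ be the times at which $Y=0$. They divide the path into i.i.d. *cycles*. In a cycle, $Y$ stays negative with jumps $J_b$, crosses once, and then returns to zero with jumps $J_a$. The cycle length is at least $J_a$, and it has finite mean because $J_a<1<J_b$. Summing over the jumps in one cycle, define

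$$\Delta_+=\sum\big(g(Y)-Y-J_a\big),\qquad \Delta_-=\sum\big(J_b-g(Y)+Y\big).$$

These are the decreases of $D$ over the cycle when $Y'$ is far above or far below $Y$.

### C.2 One Cycle

Let $F_r=e^{\kappa(J_aN_r-r)}$ and $G_r=e^{\beta(r-J_bN_r)}$. Then

$$\mathbf E[F_r^uG_r^v]=e^{r\Lambda(u,v)},\qquad \Lambda(u,v)=a^ub^v-1-\kappa u+\beta v.$$

The function $\Lambda$ is convex.

**Lemma 1.** *There are $\gamma_\pm>p\,\omega_\pm$ such that $\mathbf E[\rho^pe^{-\gamma_\pm\Delta_\pm}]<1$ and*

$$\Lambda(\gamma_+/\kappa,\,1+p)<0,\qquad \Lambda(1+p,\,\gamma_-/\beta)<0.$$

*Proof.* Let $\xi$ be the parameter of the cycle's crossing. We first show that if $\Lambda(u,v)\le0$ and $f\ge0$, then

$$\mathbf E\big[f(\xi)e^{-\kappa u\Delta_+}\big]\le\int_0^1f\,A^uB^{v-1}\,d\xi,\tag{14}$$

$$\mathbf E\big[f(\xi)e^{-\beta v\Delta_-}\big]\le\int_0^1f\,(a/A)^u(b/B)^v\,d\xi.\tag{15}$$

Until the crossing, $Y$ agrees with the free process $J_bN_r-r$. Reversing increments on $[0,r]$ turns the event that this process has stayed negative into the event that $r$ is the first hitting time $\tau_y$ of its current level $y$. The map $y\mapsto\tau_y$ preserves length, and jumps arrive at unit rate. So the crossing occurs from $dy\subset(-J_b,0)$, after exactly $n$ earlier jumps, with probability $\mathbf P[\tau_y<\infty,\,N_{\tau_y}=n]\,dy$.

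Optional stopping of the supermartingale $F^uG^v$ gives

$$\mathbf E\big[e^{-\kappa u(J_b-J_a)N_{\tau_y}};\ \tau_y<\infty\big]\le B^ve^{-\kappa uy}.$$

The crossing itself contributes the factor $A^ue^{\kappa uy}$ to $e^{-\kappa u\Delta_+}$, and $|dy|=d\xi/B$. This proves (14). The choice $(u,v)=(0,1)$ shows that $\xi$ is uniform.

After a crossing from $y$, suppose $Y$ returns to zero with $n'$ further jumps. This takes time $g(y)+J_an'$. Optional stopping now gives

$$\mathbf E\big[e^{-\beta v(J_b-J_a)n'}\mid y\big]\le(a/A)^ue^{-\beta vg(y)}.$$

The crossing contributes $(b/B)^ve^{\beta vg(y)}$ to $e^{-\beta v\Delta_-}$. This proves (15).

*Choice of $\gamma_-$.* We have $\Lambda(2,1+2\kappa/\beta)=b(a^2e^{-2\kappa J_b}-1)<0$. So the largest root $v$ of $\Lambda(2,\cdot)$ satisfies

$$\beta v>2\kappa+\beta\ge2\kappa+\kappa^2/3,$$

where the last step uses (12). At this root, $a^2(1-b^v)=\kappa^2+\beta v$. Apply (15), and then Chebyshev's integral inequality to the decreasing function $1/A$ and the increasing function $B^{-v-1}$:

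$$\mathbf E[\rho e^{-\beta v\Delta_-}]\le a^2b^v\int_0^1\frac{d\xi}{AB^{v+1}}\le J_a\Big(1+\frac{\kappa^2}{\beta v}\Big)<J_a\,\frac{6+4\kappa}{6+\kappa}\le1.$$

The last inequality is $\log(1+\kappa)\le\kappa(6+\kappa)/(6+4\kappa)$, which follows by differentiation.

Decrease $v$ slightly, so that $\Lambda(2,v)<0$ while the expectation stays below one and $\beta v>2\kappa$. Set $\gamma_-=p\beta v$. Jensen's inequality gives the required expectation bound. Convexity and $\Lambda(1,0)=0$ give $\Lambda(1+p,pv)<0$.

*Choice of $\gamma_+$.* Put $x=\beta\xi$. Since $\kappa\ge\beta$, we have $A^{\beta/\kappa}\le1+x$. In particular, for $u\ge0$,

$$\Lambda(u\beta/\kappa,v)\le\Lambda_0(u,v):=(1+\beta)^u(1-\beta)^v-1-\beta(u-v).$$

Let $d=3\beta-\beta^2\in(0,2)$. Since $\log(1+x)\le x-x^2/4$ on $[0,1]$, for $k\ge2$ we have

$$(1-x^2)^k(1-x)^{-d}=(1-x^2)^{k-d}(1+x)^d\le\exp\big(xd-(k-\tfrac34d)x^2\big).\tag{16}$$

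Because $3-\beta\le\frac92-\frac34d$, (16) yields

$$\Lambda_0(\tfrac92,\tfrac{15}2-d)=(1-\beta)^3\big[(1-\beta^2)^{9/2}(1-\beta)^{-d}-1\big]\le0.$$

Let $\rho_0=(1+x)/(1-x)$ and $t=(\frac{11}2-\frac34d)\beta^2\in(0,4]$. The inequality $\beta d\le5t/9$ reduces to $15\beta^2-9\beta+2\ge0$, which always holds. By (14) and (16),

$$\mathbf E[\rho_0e^{-9\beta\Delta_+/2}]\le\int_0^1(1-x^2)^{11/2}(1-x)^{-d}\,d\xi\le\int_0^1e^{t(5\xi/9-\xi^2)}d\xi.$$

The last integral is convex in $t$ and equals one at $t=0$. At $t=9/2$, completing the square bounds it by

$$e^{25/72}\Big(\frac5{18}+\int_0^\infty e^{-9\xi^2/2}d\xi\Big)<1.416\times0.696<1.$$

It is therefore below one on $(0,4]$.

Set $p'=(2+p)/3\le1$ and $\gamma_+=\frac92\beta p'=(3+\frac32p)\beta$. From (12) and $1+x\le1/(1-x)$ we get $\rho^p\le\rho_0^{p(3-p)/2}\le\rho_0^{p'}$. Jensen's inequality then gives $\mathbf E[\rho^pe^{-\gamma_+\Delta_+}]<1$.

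Finally, by convexity,

$$\Lambda(\gamma_+/\kappa,1+p)\le(1-p)\Lambda_0(3,1)+p\Lambda_0(\tfrac92,2).$$

Here $\Lambda_0(3,1)=-2\beta^3-\beta^4<0$. Also $\Lambda_0(\frac92,2)<0$, because $(1+\beta)^{9/2}(1-\beta)^2/(1+\frac52\beta)$ equals one at $\beta=0$ and its derivative has the sign of $-\beta-55\beta^2$. $\square$

### C.3 The Initial Segment

**Lemma 2.** *On the event that the sign is $\pm$, the variable $\varphi(Y_0)^pe^{\gamma_\pm D_{R_1}}$ has finite expectation.*

*Proof.* Define

$$\Xi^+_\nu=\sup_{\sigma\le\nu}G_\sigma^{1/2}\Big(\frac{G_\nu}{G_\sigma}\Big)^{1+p}\Big(\frac{F_\nu}{F_\sigma}\Big)^{\gamma_+/\kappa},\qquad \Xi^-_\nu=\sup_{\sigma\le\nu}F_\sigma^{1/2}\Big(\frac{F_\nu}{F_\sigma}\Big)^{1+p}\Big(\frac{G_\nu}{G_\sigma}\Big)^{\gamma_-/\beta}.$$

Each expression is log-linear in $\sigma$ between Poisson points, with bounded multiplicative jumps. So each supremum is at most $C$ times the sum of the values at $0$, at $\nu$ and at the Poisson points.

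The numbers $\Lambda(0,\frac12)$ and $\Lambda(\frac12,0)$ are negative, as are the two in Lemma 1. Independence of increments therefore gives $\mathbf E\,\Xi^\pm_\nu\le C(1+\nu)e^{-c\nu}$, which is integrable in $\nu$.

We must integrate $\varphi(y)^{1+p}e^{\gamma_\pm D_{R_1}}$ over the starting points $y$ and take the expectation. The part where $D_{R_1}\le J_b$ is finite, so assume $D_{R_1}>J_b$.

*Sign $+$.* Here $y<0$. Let $\nu$ be the first crossing time. For a given $\nu$, the point $y$ lies in an interval of length $J_b$ on which $e^{\beta y}\le G_{\nu-}$. Also $D_{R_1}\le Y'_{\nu-}+J_b$, so $Y'_{\nu-}>0$.

Let $\sigma<\nu$ be the last time $Y'$ jumps from a negative value. Then $0\le Y'_\sigma\le J_a$. Since $Y'_\sigma\le J_bN_\sigma-\sigma$, we have $G_\sigma\le1$. The later jumps of $Y'$ before $\nu$ have size $J_a$, so $e^{\kappa D_{R_1}}\le CF_{\nu-}/F_\sigma$. The integrand is thus at most $C\Xi^+_{\nu-}$. Summing over Poisson points $\nu$ bounds the expectation by $C\int_0^\infty\mathbf E\,\Xi^+_\nu\,d\nu$.

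*Sign $-$.* Here $y>0$. With $\nu=R_1$ we have $e^{-\kappa y}=F_\nu$ and $D_\nu=-Y'_\nu$. The map $y\mapsto\nu$ is injective and preserves length.

Let $\sigma<\nu$ be the last time $Y'=-J_b$. Since $J_aN_\sigma-\sigma\le Y'_\sigma<0$, we have $F_\sigma\le1$. The later jumps of $Y'$ have size $J_b$, so $e^{\beta D_\nu}=e^{\beta J_b}G_\nu/G_\sigma$. The expectation is thus at most $C\int_0^\infty\mathbf E\,\Xi^-_\nu\,d\nu$. $\square$

### C.4 Completion of the Proof

Fix a sign and write $\gamma=\gamma_\pm$. Suppose a cycle starts at distance $D>0$ and ends at distance $D'$. The decrease $D-D'$ is almost surely positive, is nondecreasing in $D$, and tends to $\Delta_\pm$ as $D\to\infty$.

If the crossing is from $y$, then $D'\le|g(y\pm D)-g(y)|$, since the other jumps can only shorten the distance. The derivative $g'$ is Lipschitz on $(-J_b,\infty)$, and $y$ has density at most one. Hence

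$$\limsup_{D\to0}D'/D\le1/\rho,\qquad \mathbf E[\rho D']\le D(1+CD).\tag{17}$$

Define

$$W_1(D)=\min(D,d_1)^{1+p}\cdot e^{K\min(D,d_2)}\cdot e^{\gamma D}.$$

We choose $d_1<d_2$ and $K$ so that $\mathbf E[\rho^pW_1(D')]\le(1-\epsilon)W_1(D)$ for some $\epsilon>0$ and all $D$. All three factors are nondecreasing, so in each range of $D$ it suffices to use one of them.

- For $D\le d_1$ with $d_1$ small, use the first factor, (17) and $\mathbf E[1/\rho]<1$.
- For $D\ge d_2$ with $d_2$ large, use the third factor, Lemma 1 and bounded convergence.
- For $d_1\le D\le d_2$, use the second factor with $K$ large. Here $D-D'$ is at least its value at $d_1$, which is almost surely positive.

By (17) and Jensen's inequality, $\mathbf E[(\rho D')^p]\le D^p+CW_1(D)$. So for large $C_1$, the function $W(D)=D^p+C_1W_1(D)$ satisfies $\mathbf E[\rho^pW(D')]\le W(D)$. It also satisfies

$$cD^pe^{p\omega_\pm D}\le W(D)\le Ce^{\gamma D}.$$

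Consequently $M_n=\varphi(Y_0)^pP_{R_n}^pW(D_{R_n})$, restricted to the chosen sign, is a nonnegative supermartingale. Lemma 2 and $P_{R_1}\le a/b$ give $\mathbf EM_1<\infty$.

On $\{T<R_1\}$ we have $D_T\le|Y_0|$. Then (13) gives $X_T\le C|Y_0|$, which has all moments.

On $\{R_n\le T<R_{n+1}\}$, (13) gives $X_T^p\le CM_n$. For each integer $k\ge0$, at most one $n$ has $T-R_n\in[kJ_a,(k+1)J_a)$. By optional stopping, $M$ at that index has expectation at most $\mathbf EM_1$. The length of the next cycle is independent of the past. Therefore

$$\mathbf E[X_T^p;\ T\ge R_1,\ \text{sign }\pm]\le C\,\mathbf EM_1\sum_{k\ge0}\mathbf P[R_2-R_1>kJ_a]<\infty.$$

This bound depends on neither $T$ nor $\pi$. Adding the two signs and applying (3) completes the proof. $\square$

## References

[1] Z Wang, AA Stocker, and DD Lee. Optimal neural tuning curves for arbitrary stimulus distributions: Discrimax, infomax and minimum $L_p$ loss. *Adv. Neural Information Processing Systems*, 25, 2012.

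[2] N Brunel and J-P Nadal. Mutual information, Fisher information, and population coding. *Neural Computation*, 10, 1998.

[3] M Bethge, D Rotermund, and K Pawelzik. Optimal neural rate coding leads to bimodal firing rate distributions. *Network*, 14, 2003.

[4] AP Nikitin, NG Stocks, RP Morse, and MD McDonnell. Neural population coding is optimized by discrete tuning curves. *Phys. Rev. Lett.*, 103, 2009.

[5] YM Kabanov. The capacity of a channel of the Poisson type. *Theory Probab. Appl.*, 23, 1978.

[6] MHA Davis. Capacity and cutoff rate for Poisson-type channels. *IEEE Trans. Inf. Theory*, 26, 1980.

[7] AD Wyner. Capacity and error exponent for the direct detection photon channel, I and II. *IEEE Trans. Inf. Theory*, 34, 1988.

[8] A Lapidoth. On the reliability function of the ideal Poisson channel with noiseless feedback. *IEEE Trans. Inf. Theory*, 39, 1993.

[9] MV Burnashev and YA Kutoyants. On minimal $\alpha$-mean error parameter transmission over a Poisson channel. *IEEE Trans. Inf. Theory*, 47, 2001.

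[10] M Horstein. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 9, 1963.

[11] MV Burnashev and KS Zigangirov. An interval estimation problem for controlled observations. *Problems Inform. Transmission*, 10, 1974.

[12] R Waeber, PI Frazier, and SG Henderson. Bisection search with noisy responses. *SIAM J. Control Optim.*, 51, 2013.

[13] E Arikan. An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inf. Theory*, 42, 1996.

[14] O Shayevitz and M Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 57, 2011.

[15] KS Zigangirov. Upper bounds for the error probability for channels with feedback. *Problems Inform. Transmission*, 6, 1970.
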